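# Community Detection with an Over-Penalized Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard semidefinite relaxation for community detection has a penalty parameter $\lambda$, and its known guarantees require $\lambda$ to separate the within-community edge probabilities from the between-community ones. We ask what the program returns on a sparse stochastic blockmodel when $\lambda$ is far too large. The population solution is then the identity matrix. We show that the sample solution nevertheless retains the communities. For every positive definite blockmodel with diverging degree, and every $\lambda\in(0,1)$ bounded away from zero, it is close in cut norm to the probability matrix multiplied entrywise by a Cauchy-type matrix that does not depend on $\lambda$. For $\lambda$ near one the approximation holds in operator norm. In particular, the choice $\lambda=1-1/n$ followed by ordinary spectral clustering is weakly consistent, even when the classical range of $\lambda$ is empty and the degree grows arbitrarily slowly. We also find the limiting value of the program without assuming positive definiteness.

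## 1 Introduction

Convex relaxations for clustering usually contain a penalty that controls the size of the clusters. For a network with adjacency matrix $A$, a widely used semidefinite program (SDP) of this kind is
$$
\max\ \langle A,X\rangle-\lambda\langle E_n,X\rangle\qquad\text{s.t.}\quad X\succeq0,\ \ X\ge0,\ \ X_{ii}=1\ \text{ for all } i, \tag{SDP-1}
$$
where $E_n$ is the all ones matrix. Labels are obtained by spectral clustering of the solution. Under a stochastic blockmodel (SBM) with block probability matrix $B$, the existing theory requires
$$
\max_{k\ne l}B_{kl}<\lambda<\min_kB_{kk}. \tag{1}
$$
Since $B$ is unknown, Fan, Yue, Sarkar and Wang (2019) proposed to solve SDP-1 for several candidate values and select among the results by a max-trace rule, MATR. Their guarantee assumes that some candidate is good, which they verify using (1).

Their experiments use the grid $\{0,1/20,\dots,1\}$, while their asymptotics let the entries of $B$ tend to zero. In that limit every nonzero grid point lies far above the window (1). This raises a question: *what does SDP-1 compute when $\lambda$ is much too large?*

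The usual reasoning suggests that it computes nothing useful. If $A$ is replaced by its expectation, every off-diagonal coefficient of the objective is negative, and the solution is $I$. On the observed graph, however, the program can still place small weights on the edges. We show that these weights add up to a low rank matrix that displays the communities. Our contributions are as follows.

1. We describe the **over-penalized program**.
   - (a) We find its limiting value for every SBM with positive block probabilities and every fixed $\lambda\in(0,1)$.
   - (b) For positive semidefinite $B$, we find the limit of every optimizer. It is the same for all such $\lambda$.

2. We obtain **consistency without tuning $\lambda$** for positive definite $B$.
   - (a) Every fixed $\lambda\in(0,1)$ is weakly consistent, provided the leverage scores are capped in the spectral step.
   - (b) For $\lambda=1-1/n$ no cap is needed. Adding this one candidate makes MATR weakly consistent, whatever the other candidates are.

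### 1.1 Related Work

**SDP methods for blockmodels:** Consistency of SDP-1 and its variants is proved by Cai and Li (2015), Guédon and Vershynin (2016) and Amini and Levina (2018), among others. The survey of Li, Chen and Xu (2018) discusses the role of (1). Zurek and Chen (2023) and Guo, Fang and Lu (2026) study related relaxations when they are not tight. These analyses compare the optimizer with the planted clustering matrix or with its blocks. In our regime the planted matrix has a much lower objective value than $I$. We know of no earlier recovery guarantee for SDP-1 with $\lambda$ above the edge probabilities.

**Theta functions and correlation clustering:** At $\lambda=1/2$, SDP-1 is the correlation clustering relaxation of Charikar, Guruswami and Wirth (2005). As $\lambda\uparrow1$ it becomes a relative of the vector chromatic number. Coja-Oghlan (2005) showed that this number has order $\sqrt d$ on random graphs of mean degree $d$. The constant $1/2$ is due to Banks, Kleinberg and Moore (2019) for random regular graphs and to Banks and Trevisan (2019) for sparse Erdős–Rényi graphs. For dense graphs see Potechin and Xu (2026). Our value formula has the same constant when the expected degrees are equal. These works bound optimal values, whereas clustering requires control of the optimizers. Feasible points that are affine in $A$ also appear in Hajek, Wu and Xu (2016), where they certify that a relaxation is not tight.

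**Random matrix tools:** The constraint in our limiting problem comes from the norm formula of Lehner (1999). Our primal construction follows the strategy of rank reduction and Gaussian comparison of Montanari and Sen (2016). Our dual construction uses the Schur complement method and the vector Dyson equation (see Ajanki, Erdős and Krüger, 2019).

Section 2 gives the setup. Section 3 describes the solution of SDP-1, Section 4 turns it into a clustering, and Section 5 discusses what remains open. Complete proofs are in the Appendix.

## 2 Preliminaries and Notations

### 2.1 Notations

The communities are $C_1,\dots,C_r$, the membership matrix is $Z_0$, and $X_0=Z_0(Z_0^TZ_0)^{-1}Z_0^T$ is the normalized clustering matrix. For an $r\times r$ matrix $y$ we write $y^\uparrow=Z_0yZ_0^T$. The entrywise product is $\circ$, and $\mathbf 1_S$ is the indicator vector of $S$. We use the operator norm $\|M\|$, the Frobenius norm $\|M\|_F$, and
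$$
\|M\|_1=\sum_{i,j}|M_{ij}|,\qquad \|M\|_{\infty\to1}=\max_{\|u\|_\infty,\|u'\|_\infty\le1}u^TMu'.
$$
The last norm is equivalent to the cut norm. The letters $c,C$ denote positive constants independent of $n$. "With high probability" (w.h.p.) means with probability tending to one.

### 2.2 Problem setup and motivation

**Stochastic blockmodel:** The number $r$ is fixed and $|C_k|/n\to\pi_k>0$. We take $B=\rho b$, where $b$ is a fixed symmetric matrix with positive entries. The matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent, with $A_{ij}\sim\text{Bernoulli}(B_{kl})$ for $i\in C_k$, $j\in C_l$. Put $W=A-\mathbb EA$. Throughout, we assume
$$
d:=n\rho\to\infty,\qquad \rho\log n\to0 .
$$

**The objective:** Let $\mathcal F$ be the feasible set of SDP-1, and let $\tilde X_\lambda$ be any optimizer. All statements hold simultaneously for all optimizers. Write $X\in\mathcal F$ as $X=I+A\circ X+X^\circ$, so that $X^\circ$ is the part on the non-edges. For $\lambda\in(0,1)$ the objective equals $(1-\lambda)Q_\lambda(X)-\lambda n$, where
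$$
Q_\lambda(X)=\langle A,X\rangle-\gamma\|X^\circ\|_1,\qquad \gamma=\frac{\lambda}{1-\lambda}.
$$

**Edge weights:** A natural guess for the solution is $I+y^\uparrow\circ A/\sqrt d$, for a symmetric $r\times r$ matrix $y\ge0$. Its value is about $n\sqrt d\,L(y)$, where
$$
L(y)=\sum_{k,l}\pi_k\pi_lb_{kl}y_{kl}.
$$
For this matrix to be positive semidefinite, the noise $y^\uparrow\circ W/\sqrt d$ should have norm at most one. Define
$$
\sigma^y_{kl}=b_{kl}y_{kl}^2\pi_l,\qquad \Phi(y,\nu)=2\sum_k\pi_k\sqrt{\nu_k(\sigma^y\nu)_k}.
$$
For Gaussian noise, Lehner's formula turns the norm condition into membership of the compact convex set
$$
\mathcal Y=\{y=y^T\ge0:\ \Phi(y,\nu)\le\pi^T\nu\ \text{ for all }\nu\in[0,\infty)^r\}.
$$
The best weights have a simple form.

**Lemma 1.** *There are $x,\mu\in(0,\infty)^r$ and a matrix $w$ such that, for all $k,l$,*
$$
w_{kl}=\frac1{x_k\mu_l+x_l\mu_k},\qquad \frac1{x_k}+(\sigma^wx)_k=1,\qquad(\sigma^w\mu)_k=\frac{\mu_k}{x_k^2}. \tag{2}
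$$
*Any solution of (2) has the following properties.*

*(i) $w$ is the unique maximizer of $L$ on $\mathcal Y$, and $v:=L(w)=\pi^T\mu$.*

*(ii) For all $y\in\mathcal Y$,*
$$
\sum_{k,l}\pi_k\pi_lb_{kl}|y_{kl}-w_{kl}|\le C_*\sqrt{v-L(y)},
$$
*where $C_*$ depends only on the largest and smallest entries of $b$, $x$ and $\mu$.*

*(iii) If $b\succeq0$ then $b\circ w\succeq0$. If $b\succ0$ then $b\circ w\succ0$.*

If the expected degrees are equal, say $\sum_lb_{kl}\pi_l=1$ for all $k$, then $x_k=2$ and $\mu_k=w_{kl}=v=1/2$. In general $w$ is a diagonally rescaled Cauchy matrix, which is the reason for (iii).

## 3 The solution of SDP-1 for large $\lambda$

We begin with the optimal value. Here $b$ need not be assortative or positive semidefinite.

**Theorem 2.** *Fix $\lambda\in(0,1)$. Then, in probability,*
$$
\frac{Q_\lambda(\tilde X_\lambda)}{n\sqrt d}\to\max\big\{L(y)-\gamma\,\pi^Tq\pi:\ y\in\mathcal Y,\ q=q^T\ge0,\ b\circ y+q\succeq0\big\}. \tag{3}
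$$
*If $b\circ w$ is not positive definite, the smallest eigenvalue of $Z_0^T\tilde X_\lambda Z_0$ is $o_P(n\sqrt d)$.*

The matrix $q$ describes the mass on the non-edges. When $b\circ w\succeq0$, the maximizer in (3) is $(w,0)$ for every $\lambda$. Our main result shows that the optimizer is then close to
$$
\bar X=\frac{\sqrt d}{n}\,(b\circ w)^\uparrow .
$$

**Theorem 3.** *Suppose $b\circ w\succeq0$, which holds whenever $b\succeq0$. For every fixed $\lambda_0\in(0,1)$,*
$$
\sup_{\lambda_0\le\lambda<1}\Big(\|\tilde X_\lambda^\circ\|_1+\|\tilde X_\lambda-\bar X\|_{\infty\to1}\Big)=o_P(n\sqrt d).
$$

Since $\|\bar X\|_{\infty\to1}\sim vn\sqrt d$, the relative error tends to zero.

*Proof sketch.* We test feasible matrices against the imaginary part of a resolvent of the reweighted noise. This shows that their average edge weights between blocks lie asymptotically in $\mathcal Y$. A matching construction and Lemma 1 then identify the block averages of the optimizer.

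To rule out structure inside the blocks, we split each block along an arbitrary set $S$ and slightly change the reward for edges within $S$. The perturbed value concentrates with failure probability $e^{-cn\sqrt d}$, which allows a union bound over all $2^n$ sets. The details are in Appendix B. ∎

Closeness in cut norm does not exclude large eigenvalues with localized eigenvectors. The next theorem excludes them when $\lambda$ is near one.

**Theorem 4.** *Suppose $b\circ w\succeq0$, and let $\lambda=\lambda_n<1$ satisfy*
$$
(1-\lambda)\,(d+\log n)^{1/2}\,d^{-1/4}\log d\to0. \tag{4}
$$
*Then $\|\tilde X_\lambda-\bar X\|=o_P(\sqrt d)$, while $\|\bar X\|=\Theta(\sqrt d)$.*

**Remark 5.**

1. Condition (4) holds for every $\lambda\in[1-n^{-1/3},1)$, whatever the value of $d$. The endpoint $\lambda=1$ must be excluded, since $I$ is optimal there.
2. If $d\ll\sqrt{\log n/\log\log n}$, nodes of high degree make $\|A\|$ much larger than $\|\mathbb EA\|$ (Krivelevich and Sudakov, 2003). Theorem 4 still holds in this range. Thus the program regularizes the graph as well as reweighting it.
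3. By Theorems 2 and 3, for fixed $\lambda$ the matrix $Z_0^T\tilde X_\lambda Z_0/(n\sqrt d)$ stays nonsingular in the limit if and only if $b\circ w\succ0$.

## 4 Clustering without tuning $\lambda$

The projection onto the top $r$ eigenvectors of $\tilde X_\lambda$ maximizes $\langle\tilde X_\lambda,U\rangle$ over the Fantope
$$
\mathcal U=\{U:\ 0\preceq U\preceq I,\ \operatorname{trace}(U)=r\};
$$
see Vu, Cho, Lei and Rohe (2013). Algorithm 1 allows a cap on the diagonal of $U$, that is, on the leverage scores.

> **Algorithm 1: SDP-1 with spectral rounding.**
>
> **Input:** $A$, $r$, $\lambda$, and optionally a cap $\kappa$.
> 1. Solve SDP-1 to obtain $\tilde X_\lambda$.
> 2. Without a cap, let $U$ be the projection onto the top $r$ eigenvectors of $\tilde X_\lambda$. With a cap, let $U$ maximize $\langle\tilde X_\lambda,U\rangle$ over $\{U\in\mathcal U:\ U_{ii}\le\kappa/n\text{ for all }i\}$.
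> 3. Partition the rows of $U$ into $r$ groups by any constant-factor approximation to $k$-means.
>
> **Output:** the partition.

Without a cap, this is the procedure that Fan et al. (2019) tune.

**Theorem 6.** *Suppose $b\circ w\succ0$, which holds whenever $b\succ0$. In each of the following cases $\|U-X_0\|_F=o_P(1)$, and Algorithm 1 misclassifies $o_P(n)$ nodes up to a permutation of labels.*

*(a) There is no cap and $\lambda$ satisfies (4), for example $\lambda=1-1/n$.*

*(b) The cap is any fixed $\kappa>1/\min_k\pi_k$, and $\lambda\in[\lambda_0,1)$ for a fixed $\lambda_0>0$. The conclusion is uniform in $\lambda$.*

Given candidate partitions into $r$ nonempty groups, MATR returns the one whose normalized clustering matrix $\hat X$ maximizes $\langle A,\hat X\rangle$.

**Corollary 7.** *Suppose $b\succ0$. Apply MATR to any collection of candidates that includes the output of Algorithm 1 with $\lambda=1-1/n$ and no cap. Then the selected matrix satisfies $\|\hat X-X_0\|_F=o_P(1)$.*

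**Remark 8.**

1. Corollary 2 of Fan et al. (2019) assumes weak assortativity, $d\ge c\log n$, and the existence of a good candidate. For fixed positive definite $b$, Corollary 7 needs none of these.
2. The window (1) is empty for both
$$
b=\begin{pmatrix}4&3&1\\3&4&1\\1&1&2\end{pmatrix}\qquad\text{and}\qquad b=\begin{pmatrix}5&2\\2&1\end{pmatrix},
$$
and the second matrix is not even weakly assortative. Both are positive definite, so Theorem 6 applies for all community proportions.

## 5 Discussion

The upper limit in (1) comes from asking SDP-1 to return the clustering matrix itself. We have shown that a much larger penalty still recovers the communities after rounding, through a mechanism that the population problem does not show.

Our guarantees concern weak consistency with fixed $r$. We do not claim that a large penalty attains the error rate of a well-tuned one, and we report no finite-sample experiments. Two further questions remain open. We do not know whether the cap in Theorem 6(b) can be dropped for fixed $\lambda$. We also have no description of the optimizer when $\lambda$ exceeds all edge probabilities but tends to zero.

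# Appendix

Appendix A proves Lemma 1 and collects concentration bounds. Appendices B and C prove the results of Sections 3 and 4.

## A Auxiliary results

### A.1 Proof of Lemma 1

We repeatedly use the symmetry $\pi_k\sigma^y_{kl}=\pi_l\sigma^y_{lk}$.

**Existence.** The function $\Phi$ is continuous, convex in $y$, concave in $\nu$, and homogeneous of degree one in each. It therefore has a saddle point $(y,\nu)$ on
$$
\{y=y^T\ge0:\ L(y)=1\}\times\{\nu\ge0:\ \pi^T\nu=1\},
$$
with value $\theta\ge\Phi(y,\mathbf 1)>0$.

If $\nu_k=0$, a matrix $y'$ supported on the entry $(k,k)$ would give $\Phi(y',\nu)=0$. Hence $\nu>0$. If row $k$ of $y$ vanished, setting $\nu_k=0$ and renormalizing would increase $\Phi$. Hence $\xi_k=\sqrt{\nu_k/(\sigma^y\nu)_k}$ is finite and positive, and $\Phi$ is differentiable at the saddle point.

By homogeneity both Lagrange multipliers equal $\theta$. The first order conditions are
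$$
1/\xi_k+(\sigma^y\xi)_k=\theta,\qquad y_{kl}(\xi_k\nu_l+\xi_l\nu_k)\ge\theta,
$$
with equality in the second wherever $y_{kl}>0$. The second condition forces every $y_{kl}>0$. Thus $w=y/\theta$, $x=\theta\xi$ and $\mu=\nu/\theta$ solve (2).

**Parts (i) and (ii).** For any $\nu\ge0$, the AM–GM inequality gives
$$
\Phi(w,\nu)\le\sum_k\pi_k\big(\nu_k/x_k+x_k(\sigma^w\nu)_k\big)=\sum_k\pi_k\nu_k\big(1/x_k+(\sigma^wx)_k\big)=\pi^T\nu,
$$
with equality at $\nu=\mu$. So $w\in\mathcal Y$.

Let $(f,g)_k=\sum_l\pi_lb_{kl}\mu_lf_lg_l$, with norm $|\cdot|_k$, and let $y_k$ be row $k$ of $y$. By (2),
$$
L(y)=2\sum_k\pi_kx_k(y_k,w_k)_k,\qquad \Phi(y,\mu)=2\sum_k\pi_kx_k|y_k|_k|w_k|_k .
$$
In particular $L(w)=\Phi(w,\mu)=\pi^T\mu$. For $y\in\mathcal Y$, put
$$
e_k=|y_k|_k|w_k|_k-(y_k,w_k)_k\ge0,\qquad c_k=|y_k|_k/|w_k|_k .
$$
Since $\Phi(y,\mu)\le v$, we have $\sum_k\pi_kc_k\le C$ and $\delta:=v-L(y)\ge2\sum_k\pi_kx_ke_k\ge0$. Also $|y_k-c_kw_k|_k^2=2c_ke_k$. Cauchy–Schwarz now yields
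$$
\sum_{k,l}\pi_k\pi_l\,|y_{kl}/w_{kl}-c_k|\le C\sum_k\pi_k\sqrt{c_ke_k}\le C\sqrt\delta .
$$
The ratio $y_{kl}/w_{kl}$ is symmetric, so $\sum_{k,l}\pi_k\pi_l|c_k-c_l|\le C\sqrt\delta$. With $\bar c=\sum_k\pi_kc_k$, it follows that
$$
\sum_{k,l}\pi_k\pi_lb_{kl}|y_{kl}-\bar cw_{kl}|\le C\sqrt\delta .
$$
This implies $|\bar c-1|v\le C\sqrt\delta+\delta$, and $\delta\le v$. We obtain (ii), and with it (i). All constants depend only on the extreme entries of $b,x,\mu$.

**Part (iii).** With $t_k=\mu_k/x_k$,
$$
w_{kl}=\frac1{x_kx_l}\int_0^\infty e^{-st_k}e^{-st_l}\,ds,
$$
so $w\succeq0$. If $b\succeq\eta I$ with $\eta\ge0$, the Schur product theorem gives $b\circ w\succeq\eta\operatorname{diag}(w)$. ∎

### A.2 Concentration bounds

Besides the inequalities of Bernstein and Bennett, we use three published results.

**Grothendieck's inequality.** If $f_i,g_j$ lie in the unit ball of a real Hilbert space, then $|\sum_{i,j}M_{ij}\langle f_i,g_j\rangle|\le2\|M\|_{\infty\to1}$.

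**Convex concentration** (Talagrand, 1995). If $F$ is a convex $\ell$-Lipschitz function of independent $[0,1]$-valued variables, then $P(F\ge\operatorname{med}F+s)\le2e^{-s^2/(4\ell^2)}$.

**Gaussian norm bound** (Bandeira, Boedihardjo and van Handel, 2023, Corollary 2.2 and Lemma 2.4). Let $H'$ be symmetric, with independent centered Gaussian entries on and above the diagonal, of variances $s_{ij}=O(1/n)$. For every $\xi\in(0,\infty)^n$ and $t\ge0$, with probability at least $1-e^{-t^2}$,
$$
\|H'\|\le\max_i\Big(1/\xi_i+\sum_js_{ij}\xi_j\Big)+Cn^{-1/4}(\log n)^{3/4}+Ctn^{-1/2}. \tag{5}
$$

**Lemma 9.** *W.h.p. the maximum degree is at most $C(d+\log n)$, and the following hold for all nonempty $T\subseteq[n]$, where $s=|T|$ and $\ell_s=\log(en/s)$.*

*(a) $\|W_{T,[n]}\|_{\infty\to1}\le C(\sqrt{snd}+n)$.*

*(b) $\|W_{T,T}\|_{\infty\to1}\le Cs(\sqrt{s\rho\,\ell_s}+\ell_s)$.*

*(c) If $s\le n/d^2$, then $T$ spans fewer than $4s$ edges and is a union of at most eight independent sets.*

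*Proof.* The degree bound follows from Bernstein's inequality.

For (a), a fixed pair of sign vectors gives a sum of independent centered terms bounded by $2$, with total variance at most $Csd$. Apply Bernstein's inequality and a union bound over at most $6^n$ choices of $T$ and the signs.

For (b), the variance is at most $Cs^2\rho$, and there are at most $e^{3s\ell_s}$ choices of size $s$. For large $C$ each fails with probability at most $2e^{-5s\ell_s}$. Since $s\ell_s\ge\log(en)$, the sum over $s$ tends to zero.

For (c), $s\le n/d^2$ implies $s\rho\le\sqrt{s/n}$. The probability that some such set spans $4s$ edges is at most
$$
\sum_{s\le n/d^2}(en/s)^s(Cs\rho)^{4s}\le\sum_{s\ge1}(C/d^2)^s\to0 .
$$
Thus every subgraph of $T$ has a node of degree at most seven, and greedy coloring uses at most eight colors. ∎

Comparing $X=\tilde X_\lambda$ with $I$, and using Lemma 9(a) and Grothendieck's inequality, we get
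$$
\lambda(\|X\|_1-n)\le\langle A,X\rangle\le C\rho\|X\|_1+Cn\sqrt d .
$$
So there is a constant $K=K(\lambda_0)$ such that w.h.p., for all $\lambda\in[\lambda_0,1)$,
$$
\tilde X_\lambda\in\mathcal F_K:=\{X\in\mathcal F:\ \|X\|_1\le Kn\sqrt d\}. \tag{6}
$$
The same two tools show that w.h.p., for all $X\in\mathcal F_K$ and $T\subseteq[n]$,
$$
\sum_{i\in T}\sum_jA_{ij}X_{ij}\le Cn\sqrt d\,\big(\sqrt{|T|/n}+d^{-1/2}+\rho\big). \tag{7}
$$

## B Proofs of results in Section 3

### B.1 An upper bound on the edge weights

Fix a symmetric $r\times r$ matrix $a$ with positive entries and a vector $\nu\in(0,\infty)^r$. In this subsection, write $\sigma=\sigma^a$ and $\xi_k=\sqrt{\nu_k/(\sigma\nu)_k}$. For a fixed $0<\epsilon<\min_k\xi_k/\nu_k$, set
$$
g_k=\xi_k-\epsilon(1+\mathrm i)\nu_k,\qquad z_k=1/g_k+(\sigma g)_k .
$$
Then $|g_k|<\xi_k$, and so $\operatorname{Im}z_k=\epsilon\nu_k(|g_k|^{-2}-\xi_k^{-2})>0$. Let $D_z$ be the diagonal matrix with entry $z_k$ on $C_k$, and put
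$$
H=a^\uparrow\circ W/\sqrt d,\qquad G=(D_z+H)^{-1}.
$$
The matrix $G$ is complex symmetric. Deterministically,
$$
\|G\|\le1/\min_k\operatorname{Im}z_k,\qquad -\operatorname{Im}G=G^*(\operatorname{Im}D_z)G\succeq0 .
$$
Constants below may depend on $a,\nu,\epsilon$.

**Lemma 10.** *We have*
$$
\max_{i\ne j}|G_{ij}+G_{ii}G_{jj}H_{ij}|=o_P(d^{-1/2}),\qquad \frac1n\sum_k\sum_{i\in C_k}|G_{ii}-g_k|=o_P(1).
$$

*Proof.* Let $G^{(i)}$ be the inverse of $D_z+H$ with row and column $i$ deleted. It obeys the same norm bound as $G$ and is independent of row $i$ of $H$. For $j,m\ne i$, block inversion gives
$$
G_{ij}=-G_{ii}R_{ij},\qquad G_{jm}=G^{(i)}_{jm}+G_{ii}R_{ij}R_{im}, \tag{8}
$$
where
$$
R_{ij}=H_{ij}G^{(i)}_{jj}+R'_{ij},\qquad R'_{ij}=\sum_{m\ne i,j}H_{im}G^{(i)}_{mj}.
$$

**Off-diagonal entries.** Let $\Gamma_i$ be the largest modulus of an off-diagonal entry of $G^{(i)}$. Given $G^{(i)}$, the terms of $R'_{ij}$ are independent and centered. They are bounded by $\beta=C\Gamma_i/\sqrt d$ and have total variance at most $V=C/n$. We treat real and imaginary parts separately.

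If $d\le\sqrt n$, use Bennett's tail bound $2(eV/(\beta't))^{t/\beta'}$ with $\beta'=\beta+n^{-1/3}$ and $t=10\beta'$. It gives $|R'_{ij}|\le C(\beta+n^{-1/3})$ with probability $1-O(n^{-3})$.

If $d>\sqrt n$, Bernstein's inequality gives $|R'_{ij}|\le C(\beta\log n+\sqrt{\log n/n})$ with the same probability.

Since $\rho\log n\to0$, in both cases we have w.h.p.
$$
|R'_{ij}|\le Cd^{-3/8}\Gamma_i+o(d^{-1/2})\qquad\text{for all }i\ne j. \tag{9}
$$
As $\Gamma_i\le C$, this gives $|R_{ij}|\le Cd^{-3/8}$. By (8), $|G_{ij}|\le Cd^{-3/8}$ for $i\ne j$, and $|G_{jm}-G^{(i)}_{jm}|\le Cd^{-3/4}$. Hence $\Gamma_i\le Cd^{-3/8}$. A second use of (9) gives $\max_{i\ne j}|R'_{ij}|=o(d^{-1/2})$. The first claim now follows from (8).

**Diagonal entries.** For $i\in C_k$, the $(i,i)$ entry of $(D_z+H)G=I$ reads
$$
1=G_{ii}\Big(z_k-\sum_{j\ne i}H_{ij}^2G^{(i)}_{jj}-\sum_{j\ne i}H_{ij}R'_{ij}\Big).
$$
Since $\mathbb E\sum_j|H_{ij}|\le C\sqrt d$, the modulus of the last sum has average $o_P(1)$ over $i$.

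Let $h_l$ be the average of $G_{jj}$ over $C_l$. Given $G^{(i)}$, the first sum has variance $O(1/d)$. On the event (9), its conditional mean is $(\sigma h)_k+o(1)$, uniformly in $i$. Moreover $\operatorname{Im}h\le0$, so $|z_k-(\sigma h)_k|\ge\operatorname{Im}z_k$. Therefore
$$
\frac1n\sum_k\sum_{i\in C_k}\Big|G_{ii}-\frac1{z_k-(\sigma h)_k}\Big|=o_P(1).
$$
In particular $h=1/(z-\sigma h)+o_P(1)$, with operations taken coordinatewise. The vector $h$ is bounded. By compactness it suffices to show that $g$ is the only exact solution with $\operatorname{Im}h\le0$.

For such a solution, $u=-\operatorname{Im}h$ satisfies $u=|h|^2(\operatorname{Im}z+\sigma u)>|h|^2\sigma u$. Also $\nu>|g|^2\sigma\nu$. By Cauchy–Schwarz,
$$
|hg|\,\sigma\sqrt{u\nu}\le|hg|\sqrt{(\sigma u)(\sigma\nu)}<\sqrt{u\nu}.
$$
Thus $f\mapsto hg\,\sigma f$ is a strict contraction in the norm $\max_k|f_k|/\sqrt{u_k\nu_k}$. It fixes $h-g$, so $h=g$. ∎

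For $X\in\mathcal F$, define its *profile* by
$$
y(X)_{kl}=\frac{\mathbf 1_{C_k}^T(A\circ X)\mathbf 1_{C_l}}{\pi_k\pi_lb_{kl}\,n\sqrt d}.
$$
Note that $\langle A,X\rangle=n\sqrt d\,L(y(X))$.

**Proposition 11.** *For every fixed $K$, $\ \sup_{X\in\mathcal F_K}\operatorname{dist}(y(X),\mathcal Y)=o_P(1)$.*

*Proof.* All error terms below are uniform over $X\in\mathcal F_K$. By Lemma 10,
$$
0\le\frac1n\langle X,-\operatorname{Im}G\rangle=\epsilon\,\pi^T\nu+\frac1n\sum_{i\ne j}X_{ij}H_{ij}\operatorname{Im}(G_{ii}G_{jj})+o_P(1).
$$
Replacing $W$ by $A$ in the factor $H_{ij}$ changes the right side by $O(\rho)$. Outside a set of $o_P(n)$ nodes, $G_{ii}$ is uniformly within $o_P(1)$ of the corresponding $g_k$. The edges meeting that set contribute $o_P(1)$ by (7). Hence
$$
0\le\epsilon\,\pi^T\nu+\sum_{k,l}\pi_k\pi_lb_{kl}a_{kl}\,y(X)_{kl}\operatorname{Im}(g_kg_l)+o_P(1).
$$
Here $\operatorname{Im}(g_kg_l)=-\epsilon(\xi_k\nu_l+\xi_l\nu_k)+2\epsilon^2\nu_k\nu_l$, and the profiles lie in a fixed compact box. Define
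$$
\psi_{a,\nu}(y)=\sum_{k,l}\pi_k\pi_lb_{kl}a_{kl}y_{kl}(\xi_k\nu_l+\xi_l\nu_k)-\pi^T\nu .
$$
Dividing by $\epsilon$, and letting $\epsilon\downarrow0$ after $n\to\infty$, gives
$$
\sup_{X\in\mathcal F_K}\psi_{a,\nu}(y(X))\le o_P(1). \tag{10}
$$

Now let $y=y^T\ge0$ lie outside $\mathcal Y$. By continuity there is $\nu>0$ with $\Phi(y,\nu)>\pi^T\nu$. For $a=y+\eta E_r$,
$$
\psi_{a,\nu}(y)+\pi^T\nu\ge2\sum_k\pi_k\xi_k(\sigma^y\nu)_k\longrightarrow\Phi(y,\nu)\qquad(\eta\downarrow0),
$$
where zero rows of $y$ contribute zero throughout. So $\psi_{a,\nu}(y)>0$ for small $\eta$.

For $\delta>0$, the points of the box at distance at least $\delta$ from $\mathcal Y$ form a compact set. It is covered by finitely many sets $\{\psi_{a,\nu}>c\}$ with $c>0$. Applying (10) to each of them finishes the proof. ∎

### B.2 A matching construction

**Proposition 12.** *Let $y\in\mathcal Y$ and $q=q^T\ge0$ satisfy $b\circ y+q\succeq0$. There is a random $X\in\mathcal F$ with*
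$$
\langle A,X\rangle\ge(L(y)-o_P(1))\,n\sqrt d,\qquad \|X^\circ\|_1\le(1+o(1))\,(\pi^Tq\pi)\,n\sqrt d .
$$

*Proof.* In this proof let $H=y^\uparrow\circ W/\sqrt d$ and $M=-I-H$. Lemma 9(a) gives $\|M\|_{\infty\to1}\le Cn$ w.h.p. In a sparse graph $I+H$ can have large negative eigenvalues. We show that a diagonal correction of small trace removes them.

**Step 1: Gaussian noise.** We have
$$
\Phi(y,\nu)=\inf_{\xi>0}\sum_k\pi_k\nu_k\big(1/\xi_k+(\sigma^y\xi)_k\big).
$$
The sum is convex in $\xi$ and linear in $\nu$. The minimax theorem on the simplex $\pi^T\nu=1$ therefore gives $\inf_{\xi>0}\max_k(1/\xi_k+(\sigma^y\xi)_k)\le1$. Let $H'$ be the Gaussian matrix with the same variances as $H$. By (5), $\mathbb E(\|H'\|-1)_+\to0$.

**Step 2: bounded vectors.** We claim that
$$
m:=\max_{u\in[-1,1]^n}u^TMu=o_P(n).
$$
Fix $\delta>0$ and let $\mathcal G=(\delta\mathbb Z\cap[-1,1])^n$. Restricting $u$ to $\mathcal G$ changes the maximum by at most $2\delta\|M\|_{\infty\to1}$.

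The function $\beta^{-1}\log\sum_{u\in\mathcal G}e^{\beta u^TMu}$ is within $C_\delta n/\beta$ of the maximum over $\mathcal G$. Its third derivative in each variable $H_{ij}$, $i<j$, is bounded by $C\beta^2$. The third absolute moments of $H_{ij}$ and $H'_{ij}$ are $O(1/(n\sqrt d))$. By Taylor's theorem, replacing the entries of $H$ by those of $H'$ one at a time changes its expectation by at most $C\beta^2n/\sqrt d$. With $\beta=d^{1/6}$,
$$
\mathbb E\max_{u\in\mathcal G}u^TMu\le n\,\mathbb E(\|H'\|-1)_++C_\delta nd^{-1/6}=o(n).
$$
This maximum is nonnegative because $0\in\mathcal G$. Markov's inequality, followed by $\delta\downarrow0$, proves the claim.

**Step 3: the diagonal correction.** Let $Y\succeq0$ with $Y_{ii}\le1$. Let $\zeta\sim N(0,Y)$, and let $\zeta'$ be $\zeta$ with its coordinates clipped to $[-t,t]$. Grothendieck's inequality in $L^2$ gives
$$
\langle M,Y\rangle=\mathbb E\,\zeta'^TM\zeta'+\mathbb E\,(\zeta-\zeta')^TM(\zeta+\zeta')\le t^2m+\eta(t)\|M\|_{\infty\to1},
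$$
where $\eta(t)\to0$ as $t\to\infty$, uniformly in $Y$. Hence $\max_Y\langle M,Y\rangle=o_P(n)$. This SDP is strictly feasible. By duality there is a diagonal $D\ge0$ with $\operatorname{trace}(D)=o_P(n)$ and $I+D+H\succeq0$.

**Step 4: the feasible point.** Put
$$
Y=I+D+H+\frac{\rho}{\sqrt d}(b\circ y+q)^\uparrow\succeq0,\qquad X_{ij}=\frac{Y_{ij}}{\sqrt{Y_{ii}Y_{jj}}}.
$$
For $i\ne j$ we have $Y_{ij}=(y^\uparrow_{ij}A_{ij}+\rho q^\uparrow_{ij})/\sqrt d\ge0$, so $X\in\mathcal F$. The bound on $X^\circ$ follows from $Y_{ii}\ge1$.

Outside a set of $o_P(n)$ nodes, $Y_{ii}=1+o_P(1)$ uniformly. By Lemma 9(a), only $o_P(nd)$ edges meet that set. Therefore
$$
\langle A,X\rangle\ge\langle A,y^\uparrow\rangle/\sqrt d-o_P(n\sqrt d)=(L(y)-o_P(1))\,n\sqrt d .\qquad∎
$$

### B.3 Proof of Theorem 2

Proposition 12 gives the lower bound in (3). For the upper bound, let $X=\tilde X_\lambda$ and
$$
q(X)_{kl}=\frac{\mathbf 1_{C_k}^TX^\circ\mathbf 1_{C_l}}{\pi_k\pi_l\,n\sqrt d}.
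$$
Then $Q_\lambda(X)/(n\sqrt d)=L(y(X))-\gamma\pi^Tq(X)\pi$. With $\Pi=\operatorname{diag}(\pi)$,
$$
0\preceq\frac{Z_0^TXZ_0}{n\sqrt d}=\Pi\big(b\circ y(X)+q(X)\big)\Pi+O(d^{-1/2}). \tag{11}
$$
By (6), the pair $(y(X),q(X))$ lies w.h.p. in a fixed compact set. By Proposition 11 and (11), its distance from the feasible set of (3) tends to zero in probability. This proves (3), and it shows that the pair approaches the set of maximizers.

Suppose a maximizer has $b\circ y+q\succ0$. It is then a local, hence global, maximizer of the linear objective on $\mathcal Y\times\{q\ge0\}$. By Lemma 1 it equals $(w,0)$, so $b\circ w\succ0$. If $b\circ w$ is not positive definite, every maximizer therefore has $b\circ y+q$ singular. The last claim follows from (11). ∎

### B.4 Proof of Theorem 3

All error terms are uniform in $\lambda\in[\lambda_0,1)$. Write $\tilde X=\tilde X_\lambda$. Proposition 12 with $(y,q)=(w,0)$ gives a feasible point with no mass on non-edges. So $Q_\lambda(\tilde X)\ge(v-o_P(1))n\sqrt d$. By (6) and Proposition 11, $\langle A,\tilde X\rangle\le(v+o_P(1))n\sqrt d$. Since $\gamma\ge\lambda_0$,
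$$
\langle A,\tilde X\rangle=(v+o_P(1))\,n\sqrt d,\qquad\|\tilde X^\circ\|_1=o_P(n\sqrt d). \tag{12}
$$

For $S\subseteq[n]$ and a fixed $t$ with $0<|t|\le1$, define
$$
F_{S,t}=\max_{X\in\mathcal F_K}\frac{\langle A,X\rangle+t\,\mathbf 1_S^T(A\circ X-\bar X)\mathbf 1_S}{n\sqrt d}.
$$

**Step 1: a deterministic set.** We claim that
$$
\limsup_{n\to\infty}\ \max_S\ \operatorname{med}F_{S,t}\le v+C_*^2t^2/4. \tag{13}
$$
Take any deterministic sequence of sets $S$, and pass to a subsequence along which each $|S\cap C_k|/n$ converges. By (7), changing $S$ in $o(n)$ nodes changes $F_{S,t}$ by $o_P(1)$. So we may assume that each of $C_k\cap S$ and $C_k\setminus S$ is empty or has a positive limiting proportion.

Regard the nonempty parts as the communities of an SBM, with $b$ inherited from the original communities. The law of $A$ is unchanged. The inherited $x,\mu,w$ still solve (2), so Lemma 1 holds for the refined model with the same $v$ and $C_*$.

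Apply Proposition 11 to the refined model. A profile $y$ in its set $\mathcal Y$ with $L(y)=v-\delta$ differs from $w$ by at most $C_*\sqrt\delta$, in the sense of Lemma 1(ii). Since $S$ is a union of refined communities,
$$
F_{S,t}\le\sup_{\delta\ge0}\big(v-\delta+|t|C_*\sqrt\delta\big)+o_P(1)=v+C_*^2t^2/4+o_P(1).
$$
The sequence was arbitrary, so (13) follows.

**Step 2: all sets.** The set $\mathcal F_K$ is deterministic, so $F_{S,t}$ is a convex function of $(A_{ij})_{i<j}$. The entries of $X\in\mathcal F_K$ lie in $[0,1]$, and hence $\|X\|_F^2\le\|X\|_1\le Kn\sqrt d$. The Lipschitz constant of $F_{S,t}$ is therefore at most $4\sqrt{K/(n\sqrt d)}$. Convex concentration gives
$$
P\big(F_{S,t}\ge\operatorname{med}F_{S,t}+t^2\text{ for some }S\big)\le2^{n+1}\exp\Big(-\frac{t^4n\sqrt d}{64K}\Big)\to0 .
$$
Let $R=A\circ\tilde X-\bar X$. Evaluating the objectives of $F_{S,t}$ and $F_{S,-t}$ at $\tilde X$, and using (12) and (13), we obtain
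$$
\max_S\frac{|\mathbf 1_S^TR\,\mathbf 1_S|}{n\sqrt d}\le(1+C_*^2/4)|t|+o_P(1).
$$
Since $t$ is arbitrary, the left side is $o_P(1)$.

Write $R(S)=\mathbf 1_S^TR\mathbf 1_S$. By symmetry of $R$,
$$
2\,\mathbf 1_S^TR\mathbf 1_T=R(S\cup T)+R(S\cap T)-R(S\setminus T)-R(T\setminus S),
$$
so $\|R\|_{\infty\to1}\le8\max_S|R(S)|$. Finally $\tilde X-\bar X=R+I+\tilde X^\circ$, and (12) completes the proof. ∎

### B.5 Proof of Theorem 4

Condition (4) implies $\lambda\to1$, so Theorem 3 applies. Write $X=\tilde X_\lambda$ and $N=\|X^\circ\|$. We work on the event of Lemma 9.

**Step 1: non-edges.** Setting the off-diagonal entries of row and column $i$ to zero preserves feasibility. Let $A_i$ be column $i$ of $A$. Optimality and Cauchy–Schwarz give
$$
\gamma\sum_jX^\circ_{ij}\le(XA_i)_i\le\sqrt{A_i^TXA_i}\le\sqrt{C(d+\log n)\|X\|}.
$$
Since $N$ is at most the largest row sum of $X^\circ$, condition (4) yields
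$$
N\log d\le o(1)\,d^{1/4}\|X\|^{1/2}\le o(1)\big(\sqrt d+\|X\|\big). \tag{14}
$$

**Step 2: large coordinates.** Write $|f|_X=\sqrt{f^TXf}$, which is a seminorm. Fix $\epsilon\in(0,1/2)$. Let $s_0=\max(1,\lfloor n/d^2\rfloor)$, and let $J$ be the least integer with $2^Js_0\ge\epsilon n$. For large $n$, $1\le J\le C\log d$.

Given a unit vector $f$, order its coordinates by decreasing modulus. Let $T_0$ consist of the first $s_0$ coordinates. For $1\le j\le J$, let $T_j$ consist of those in positions $(2^{j-1}s_0,2^js_0]$. Let $f_j$ be the restriction of $f$ to $T_j$, and put $f'=\sum_{j=0}^Jf_j$ and $f''=f-f'$. Then $f'$ has at most $2\epsilon n$ nonzero coordinates, and $\|f''\|_\infty\le(\epsilon n)^{-1/2}$.

The set $T_0$ is a singleton or satisfies Lemma 9(c). On an independent set, $X$ coincides with $I+X^\circ$. Hence $|f_0|_X^2\le8(1+N)$.

For any set $T$, Grothendieck's inequality gives
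$$
\mathbf 1_T^TX\mathbf 1_T\le|T|(1+N)+C\rho\,\mathbf 1_T^TX\mathbf 1_T+2\|W_{T,T}\|_{\infty\to1}.
$$
For $j\ge1$ put $\theta_j=|T_j|/n$, which lies in $[1/(2d^2),\epsilon]$. Lemma 9(b) then shows
$$
\frac{\mathbf 1_{T_j}^TX\mathbf 1_{T_j}}{|T_j|}\le\beta_j:=C\big(N+\log d+\theta_j^{1/3}\sqrt d\big).
$$
The ordering gives $|T_j|\,\|f_j\|_\infty^2\le2\|f_{j-1}\|_2^2$. As $X\ge0$ entrywise, $|f_j|_X^2\le2\beta_j\|f_{j-1}\|_2^2$.

The $\theta_j$ form a geometric sequence. By the triangle inequality, Cauchy–Schwarz and (14),
$$
|f'|_X^2\le C\Big(1+N+\sum_{j=1}^J\beta_j\Big)\le\big(C\epsilon^{1/3}+o(1)\big)\sqrt d+o(1)\|X\|, \tag{15}
$$
uniformly in $f$, with $C$ independent of $\epsilon$.

**Step 3: conclusion.** By Theorem 3, uniformly in $f$,
$$
\big||f''|_X^2-|f''|_{\bar X}^2\big|\le\frac{\|X-\bar X\|_{\infty\to1}}{\epsilon n}=o_P(\sqrt d).
$$
Together with (15) and $\|\bar X\|\le C\sqrt d$, this gives $\|X\|\le C\sqrt d$ w.h.p. Also $|f'|_{\bar X}^2\le C(\sqrt d/n)\|f'\|_1^2\le C\epsilon\sqrt d$. The triangle inequality for both seminorms now yields
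$$
\sup_{\|f\|_2=1}\big||f|_X-|f|_{\bar X}\big|\le\big(C\epsilon^{1/6}+o_P(1)\big)d^{1/4}.
$$
Multiplying by $|f|_X+|f|_{\bar X}\le Cd^{1/4}$ and letting $\epsilon\downarrow0$ proves the theorem. ∎

## C Proofs of results in Section 4

We use a form of the curvature inequality of Vu et al. (2013). Let $M\succeq0$ have the same range as $X_0$, with smallest nonzero eigenvalue $\theta$. For $U\in\mathcal U$ we have $\|U\|_F^2\le r$, so
$$
\langle M,X_0-U\rangle=\langle M,I-U\rangle\ge\theta\big(r-\langle X_0,U\rangle\big)\ge\tfrac\theta2\|U-X_0\|_F^2. \tag{16}
$$

### C.1 Proof of Theorem 6

Since $b\circ w\succ0$, (16) applies to $\bar X$ with $\theta\ge c\sqrt d$. In both cases $X_0$ is feasible for the maximization defining $U$ when $n$ is large. Hence
$$
c\sqrt d\,\|U-X_0\|_F^2\le\langle\tilde X_\lambda-\bar X,\,U-X_0\rangle .
$$
In case (a), the right side is at most $2r\|\tilde X_\lambda-\bar X\|$. In case (b), Grothendieck's inequality bounds it by $(4\kappa/n)\|\tilde X_\lambda-\bar X\|_{\infty\to1}$. These bounds are $o_P(\sqrt d)$ by Theorems 4 and 3 respectively. So $\|U-X_0\|_F=o_P(1)$.

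The last step is the standard $k$-means argument (Lei and Rinaldo, 2015). Let $\hat U$ be obtained by replacing each row of $U$ with its fitted center. Since $X_0$ has $r$ distinct rows, $\|\hat U-U\|_F\le C\|X_0-U\|_F$. Thus $\|\hat U-X_0\|_F=o_P(1)$.

Call a node good if its rows in $\hat U$ and $X_0$ are at distance less than $n^{-1/2}$. All but $o_P(n)$ nodes are good. Distinct rows of $X_0$ are at distance at least $2n^{-1/2}$, so good nodes from different communities have different centers. There are only $r$ centers, and w.h.p. every community contains a good node. Hence all good nodes are correctly classified. ∎

### C.2 Proof of Corollary 7

By Lemma 9(b) for $|T|>n/d^2$ and Lemma 9(c) for smaller sets, w.h.p. $|\mathbf 1_T^TW\mathbf 1_T|\le C|T|\sqrt d$ for all $T$. Hence
$$
|\langle A-\rho b^\uparrow,X\rangle|\le C\sqrt d
$$
for every normalized clustering matrix $X$ with $r$ clusters.

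Let $\hat X_1$ be the candidate obtained from $\lambda=1-1/n$. It misclassifies $o_P(n)$ nodes by Theorem 6(a), so $\|\hat X_1-X_0\|_F=o_P(1)$. Apply (16) with $M=\rho b^\uparrow$ and $\theta\ge cd$. Since $\langle A,\hat X\rangle\ge\langle A,\hat X_1\rangle$,
$$
cd\,\|\hat X-X_0\|_F^2\le\langle\rho b^\uparrow,X_0-\hat X\rangle\le\langle\rho b^\uparrow,X_0-\hat X_1\rangle+C\sqrt d=o_P(d).\qquad∎
$$
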